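# On the rate of convergence to oscillations in distributed resource allocation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider gradient dynamics for prices and demands in a single-commodity market with smooth, strictly concave utilities. Trajectories are known to approach sinusoidal solutions of a linear equation, and we determine how quickly they do so. We give a necessary and sufficient condition for all trajectories to converge exponentially. When the marginal utilities behave like powers at the optimum, we also find the exact order of the slowest trajectories. If the utilities have non-zero curvature there, the only alternative to exponential convergence is the order $1/t$. This occurs precisely when links that are unused at the optimum restrict the oscillations. For multipath networks, under the same power-law assumption, we find the exact exponent of the worst-case error when the gains are algebraic or a Diophantine condition holds. For other gains this error can decay arbitrarily slowly.

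## 1 Introduction

The gradient method of Arrow, Hurwicz and Uzawa [1] turns a resource allocation problem into local update rules for demands and prices. When a consumer has several sources of supply, the Lagrangian is not strictly concave and these rules can oscillate forever. Holding and Lestas [13, Theorem 17 and Proposition 47] showed that in a single-commodity market every trajectory converges to a solution of an explicit linear ODE. They later extended this description to general concave-convex functions on convex domains [14]. Hauswirth et al. [11] give a related description, and the underlying theory of limit sets of contraction semigroups goes back to Dafermos and Slemrod [6].

These results give no rate, so they do not say when the linear description becomes accurate. Exponential estimates such as [5,16] concern convergence to an equilibrium, under strong convexity assumptions that exclude oscillations. The recent abstract rates of Freund and Pischke [8] take a modulus of regularity as input. We are not aware of an earlier rate of convergence to the oscillations of [13]. Linearisation is not enough, because a limiting oscillation may touch the switching boundary in every period.

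In this paper we prove a quantitative form of the theorem of [13]. Under its assumptions on the utilities, we characterise when all trajectories converge exponentially. No strictly positive saddle point or strict complementarity is required. When the marginal utilities behave like powers at the optimum, we obtain matching upper and lower bounds in all remaining cases. Slow convergence has exactly two causes: utilities that are flat at the optimum, and unused links that the oscillation keeps reopening.

In multipath networks there is a third cause, since one constraint can be affected by several incommensurable frequencies. Under the same power-law assumption, we determine the worst-case exponent for every such network with algebraic gains.

The proofs adapt several classical ideas:

- An interior point bounds the total boundary reaction, as in Moreau [15].
- Decay is deduced from observability, as in Haraux [9].
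- Degenerate coordinates are handled with Hoffman's bound [12].

The power law produced by a flat utility is the familiar one for nonlinear damping [10]. What has to be decided here is which utilities matter.

Sections 2 and 3 contain background and the model. Section 4 states the main theorem, and section 5 treats multipath networks. Examples and conclusions follow in sections 6 and 7. The proofs are in appendices A and B.

## 2 Preliminaries

### 2.1 Notation

The Euclidean norm is $|\cdot|$, and vector inequalities are componentwise. For an index set $S$, the vector $x_S$ is $x$ with its other coordinates set to zero, and $\mathbb R^S$ is the space of such vectors. The letters $C,c$ denote positive constants that may change between occurrences. We write $a\asymp b$ for $cb\le a\le Cb$.

### 2.2 Stability

Let $f:\mathbb R^N_+\to\mathbb R^N$ be locally Lipschitz, with $\langle f(x)-f(x'),x-x'\rangle\le0$. The projection of $\dot x=f(x)$ onto the orthant is
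$$\dot x=f(x)+\nu,\qquad x\ge0,\quad \nu\ge0,\quad\langle x,\nu\rangle=0\quad\text{a.e.}\tag{1}$$
Each initial state has a unique absolutely continuous solution on $[0,\infty)$ [4, Theorem 3.1]. Differentiating $|x-\tilde x|^2$ gives the following standard form of pathwise stability.

**Lemma 1** *If $x$ solves (1), and $\tilde x$ solves (1) with an integrable term $e(t)$ added to the right-hand side, then*
$$|x(t)-\tilde x(t)|\le|x(0)-\tilde x(0)|+\int_0^t|e|.$$

We also use the following error bound.

**Theorem 2 (Hoffman [12])** *For a consistent finite system of linear equations and inequalities, the distance from any point to the solution set is at most a constant times the total violation at that point.*

### 2.3 Linear flows on tori

Let $J_0$ be skew-symmetric on a Euclidean space $E$. The closure $\mathbb T$ of $\{e^{tJ_0}:t\in\mathbb R\}$ is a compact abelian group of isometries. Write $\ell\in E$ as $\ell^0+\sum_j\ell^j$, where $J_0\ell^0=0$, $J_0^2\ell^j=-\omega_j^2\ell^j\ne0$, and the *frequencies* $\omega_j>0$ are distinct.

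Let $\alpha\in\mathbb R^r$ be a $\mathbb Z$-basis of the group generated by the frequencies, so that $\omega_j=\mathbf k_j\cdot\alpha$ with the $\mathbf k_j$ generating $\mathbb Z^r$. Then
$$\theta\mapsto\ell^0+\sum_j\big(\cos(\mathbf k_j\cdot\theta)\,\ell^j+\sin(\mathbf k_j\cdot\theta)\,J_0\ell^j/\omega_j\big)$$
is a smooth embedding of $(\mathbb R/2\pi\mathbb Z)^r$. It carries $\theta\mapsto\theta+t\alpha$ to $e^{tJ_0}$. By Kronecker's theorem its image is $O=\mathbb T\ell$. We call $O$ a *torus* of dimension $r_O=r$. Two tori are equal or disjoint, and smoothness gives the following facts.

- **(T1)** If $\eta$ maximises $\langle\cdot,v\rangle$ on $O$, then $\langle\eta',v\rangle\ge\langle\eta,v\rangle-C|v||\eta'-\eta|^2$ for $\eta'\in O$.
- **(T2)** Balls in $O$ of radius $\rho\le1$ have invariant probability $\asymp\rho^r$. Hence the time that an orbit segment of duration $T$ spends within $\rho$ of $\eta$ has average $\asymp T\rho^r$ over $\eta\in O$.

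The *filling time* $F_O(\rho)$ is the least duration for which every orbit segment in $O$ comes within $\rho$ of every point of $O$. It is finite, and it is bounded in $\rho$ if $r\le1$. We call $O$ *Diophantine with exponent $\tau$* if $|\mathbf k\cdot\alpha|\ge c|\mathbf k|^{-\tau}$ for all non-zero $\mathbf k\in\mathbb Z^r$.

**Theorem 3** *Let $r\ge2$.*

*(i) ([2,3]; see also [7].) If $O$ is Diophantine with exponent $\tau$, then $F_O(\rho)\le C\rho^{-\tau}$ for $\rho\le1$.*

*(ii) (Schmidt [17].) If the rationally independent numbers $\alpha_1,\dots,\alpha_r$ are algebraic, then $O$ is Diophantine with every exponent $\tau>r-1$.*

## 3 Economic network

There are $n$ consumers, $m$ suppliers and $L$ links. The matrix $H\in\{0,1\}^{n\times L}$ assigns each link to exactly one consumer, and $A\in\{0,1\}^{m\times L}$ records the suppliers that each link uses. Neither has a zero row.

In an *economic network*, the model of [13], each link uses exactly one supplier. In a *multipath network* each link uses at least one, so links represent routes and suppliers represent shared resources. Definitions apply to both unless stated otherwise.

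For capacities $Y>0$ the problem is
$$\max\Big\{\sum_iU_i((Hz)_i):\ z\ge0,\ Az\le Y\Big\}.$$
As in [13], we assume
$$U_i\in C^2(\mathbb R_+)\text{ is strictly increasing and strictly concave.}\tag{2}$$
Given positive gains $K=\operatorname{diag}(k_j)$ and $K'=\operatorname{diag}(k'_l)$, the demands $z$ and prices $p$ follow
$$\dot z=K'(H^TU'(Hz)-A^Tp),\qquad\dot p=K(Az-Y),$$
projected onto $z,p\ge0$.

Put $x=(K'^{-1/2}z,K^{-1/2}p)$ and $\hat A=K^{1/2}AK'^{1/2}$. The dynamics become (1), with $N=L+m$ and
$$f(x)=Jx+G^TU'(Gx)-(0,K^{1/2}Y),\qquad J=\begin{bmatrix}0&-\hat A^T\\ \hat A&0\end{bmatrix},\quad G=\begin{bmatrix}HK'^{1/2}&0\end{bmatrix}.\tag{3}$$
We call this system $\Sigma$. Its equilibria are the saddle points of the Lagrangian. They form a non-empty compact convex set, because the feasible set is compact and Slater's condition holds.

By strict concavity, the vector of total demands $Gx$ has the same value $\bar s$ at all saddle points. Thus $f$ is affine on the saddle set, and averaging finitely many saddle points justifies the next definition.

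**Definition 4** Fix a saddle point $x^*$ at which both $x^*$ and $\nu^*=-f(x^*)$ have the largest possible support. The *active* coordinates are $B=\{a:x_a^*>0\}$, and the *inactive* ones are $I=\{a:\nu_a^*>0\}$. The remaining, *semi-active*, coordinates form the set $D$.

We also need comparison systems. For a set $P$ of consumers, let $\Sigma_P$ be the system in which each $U_i$ with $i\notin P$ is replaced by its tangent line at $\bar s_i$. The discussion above applies to $\Sigma_P$, with $G$ reduced to its rows in $P$ and the other utilities contributing a constant to $f$. Objects associated with $\Sigma_P$ carry the subscript $P$.

## 4 Asymptotic behaviour

We first describe the limiting oscillations. For $v\in\mathbb R^B$ put $J_0v=(Jv)_B$, and define
$$E=\{v\in\mathbb R^B:\ Ge^{tJ_0}v=0\text{ and }(Je^{tJ_0}v)_D=0\text{ for all }t\in\mathbb R\}.$$
The *slacks* of $v\in E$ are
$$\sigma_a(v)=x_a^*+v_a\quad(a\in B),\qquad\sigma_a(v)=\nu_a^*-(Jv)_a\quad(a\in I).$$

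**Definition 5** A *limit solution* is a function $y(t)=x^*+e^{tJ_0}v$, with $v\in E$, such that
$$\sigma_a(e^{tJ_0}v)\ge0\qquad\text{for all }t\in\mathbb R,\ a\in B\cup I.\tag{4}$$
The set of initial states of limit solutions is denoted by $\Omega$.

On any interval where the inequalities (4) hold, $y$ solves $\Sigma$, with $\nu_a=\sigma_a$ on $I$ and $\nu_a=0$ elsewhere. Every saddle point $\bar x$ lies in $\Omega$. Indeed, $\bar v=\bar x-x^*$ belongs to $\mathbb R^B\cap\ker G$ and $J\bar v$ is supported on $I$, so $\bar v\in E$ and $J_0\bar v=0$.

The convergence asserted below is due to [13,14]. It is also a by-product of our estimates.

**Proposition 6** *For $\Sigma$, and likewise for each $\Sigma_P$, the set $\Omega$ is compact. Every solution $x$ converges to a unique limit solution $y$, and*
$$\operatorname{dist}(x(t),\Omega)\le|x(t)-y(t)|\le2\operatorname{dist}(x(t),\Omega).$$

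Two further notions determine the rate.

**Definition 7** In an economic network, the inactive links are *binding* if removing the inequalities with $a\in I$ from (4) enlarges $\Omega$.

**Definition 8** The utility $U_i$ has *flatness* $q_i\in[0,\infty)$ if
$$|U_i'(s)-U_i'(\bar s_i)|\asymp|s-\bar s_i|^{1+q_i}\quad\text{for }s\ge0\text{ near }\bar s_i.$$
Suppose all utilities have a flatness, and put $P(b)=\{i:q_i\le b\}$. The *critical flatness* $q$ is the least $b\ge0$ with $\Omega_{P(b)}=\Omega$.

Flatness zero means $U_i''(\bar s_i)<0$. Every utility that satisfies (2) and is analytic at $\bar s_i$ has a flatness. Our main result is as follows.

**Theorem 9** *Consider an economic network satisfying (2). Let $y$ denote the limit solution of a solution $x$, and put $P_0=\{i:U_i''(\bar s_i)<0\}$.*

*(i) Every solution converges exponentially to its limit solution if and only if $\Omega_{P_0}=\Omega$ and the inactive links are not binding. In that case*
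$$|x(t)-y(t)|\le Ce^{-ct}\operatorname{dist}(x(0),\Omega),\tag{5}$$
*where $c$ is independent of $x(0)$ and $C$ is uniform for $x(0)$ in bounded sets.*

*(ii) Suppose every utility has a flatness. Put $\beta=\max(q,1)$ if the inactive links are binding, and $\beta=q$ otherwise. If $\beta=0$, then (5) holds. If $\beta>0$, then*
$$|x(t)-y(t)|\le Ct^{-1/\beta}$$
*uniformly for $x(0)$ in bounded sets, and some solution satisfies $|x(t)-y(t)|\asymp t^{-1/\beta}$ as $t\to\infty$.*

*(iii) If, in (ii), the inactive links are binding and $q<1$, then $|x(t)-y(t)|\asymp1/t$ as $t\to\infty$ for every $x(0)$ in a non-empty open set.*

**Remark 10** If all $U_i''(\bar s_i)<0$, then $q=0$. Convergence is then exponential unless the inactive links are binding, in which case the slowest order is exactly $1/t$. Semi-active links cause no additional slowdown.

**Remark 11** Informally, the order $1/t$ arises as follows. Suppose an oscillation violates an inactive-link inequality by $\delta$. The link opens for a time of order $\delta^{1/2}$ and carries a flow of order $\delta^{3/2}$. The amplitude therefore falls by only about $\delta^2$ per period.

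Under the positivity hypothesis of [13, Theorem 17], the result becomes a rank test. Put $\lambda_j=k_j\sum_lA_{jl}k'_l$ and $W=HK'A^T$. Let $W^\lambda$ consist of the columns of $W$ with $\lambda_j=\lambda$. Call consumer $i$ *dispensable* if, in every $W^\lambda$, row $i$ is a linear combination of the other rows.

**Corollary 12** *Consider a connected economic network satisfying (2) and having a strictly positive saddle point. All solutions converge exponentially if and only if $U_i''(\bar s_i)<0$ for every consumer, except possibly for a single dispensable one. If the utilities have flatnesses $q_1\ge q_2\ge\cdots$, then $\beta=q_2$ when consumer 1 is dispensable, and $\beta=q_1$ otherwise.*

These results are proved in appendix A.

## 5 Multipath networks

In a multipath network one slack may contain several frequencies. For $a\in B\cup I$ define $\ell_a\in E$ by $\sigma_a(v)=\sigma_a(0)(1-\langle\ell_a,v\rangle)$. With $\ell_a(t)=e^{-tJ_0}\ell_a$, this gives
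$$\sigma_a(e^{tJ_0}v)=\sigma_a(0)\big(1-\langle\ell_a(t),v\rangle\big).\tag{6}$$

**Definition 13** The *tori of the network* are the distinct sets $O_a=\mathbb T\ell_a$. A torus is *essential* if it is not contained in the convex hull of the origin and the other tori. It is *hard* if it equals $O_a$ for some $a\in B$, and *soft* otherwise. Set
$$\beta_O=\begin{cases}0,&r_O=0,\\(r_O-1)/2,&r_O\ge1\text{ and }O\text{ hard},\\(r_O+1)/2,&r_O\ge1\text{ and }O\text{ soft}.\end{cases}$$

We measure the worst-case error by
$$\mathcal E(t)=\sup\{|x(t)-y(t)|:\operatorname{dist}(x(0),\Omega)\le1\}.$$

**Theorem 14** *Consider a multipath network satisfying (2) in which every utility has a flatness. Let $\beta$ be the maximum of $q$ and of $\beta_O$ over the essential tori. If $\beta=0$, then (5) holds. If $\beta>0$, the following hold for large $t$.*

*(i) $\mathcal E(t)\ge ct^{-1/\beta}$.*

*(ii) If every essential torus of dimension at least two is Diophantine with exponent $2\beta$, then $\mathcal E(t)\asymp t^{-1/\beta}$.*

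*(iii) If the gains are algebraic numbers, then $\mathcal E(t)=t^{-1/\beta+o(1)}$.*

**Remark 15** Part (iii) includes all rational gains, and needs no arithmetic condition on capacities or utilities. Unlike the lower bounds in Theorem 9, part (i) allows the initial state to depend on $t$.

The proof is in appendix B.

## 6 Examples

**Example 16 (A consumer who is priced out)** Take two suppliers, with unit capacities and unit gains. Consumer 1 has links $z_1,z_2$ to the two suppliers and utility $3\log(1+s)$. Consumer 2 has a link $z_3$ to supplier 1 and utility $\frac12\log(1+s)$. The unique saddle point is $z=(1,1,0)$, $p=(1,1)$. The functions $x^*+e^{tJ_0}v$ are
$$z_{1,2}=1\pm a\cos(t+\phi),\qquad z_3=0,\qquad p_{1,2}=1\pm a\sin(t+\phi).$$
Non-negativity requires $|a|\le1$, whereas the inactive link requires $|a|\le\frac12$. Hence an open set of trajectories converges at the exact order $1/t$. If consumer 2 is removed, convergence is exponential.

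**Example 17 (A flat utility)** Remove consumer 2 and take $U_1'(s)=\exp(-(s-2)^3)$. The limit solutions are the same as for $3\log(1+s)$, but by Corollary 12 the slowest order is now $t^{-1/2}$.

**Example 18 (Arbitrarily small exponents)** Let $r\ge2$ with $2r+1$ prime. Let $A_0$ be the $r\times r$ matrix with ones on the diagonal and superdiagonal and zeros elsewhere. Take unit gains and
$$A=\operatorname{diag}(A_0,A_0),\quad H=[\mathrm{Id}\ \ \mathrm{Id}],\quad Y=A\mathbf 1,\quad U_i(s)=3(A_0^T\mathbf 1)_i\log(1+s).$$
Then $x^*=\mathbf 1$ is a saddle point, and $E$ consists of the vectors that change sign when the two copies are exchanged.

On $E$, the matrix $-J^2$ acts as the square of the adjacency matrix of a path with $2r$ vertices. The path has eigenvector entries $\sin(jk\pi/(2r+1))$, $1\le j,k\le2r$, none of which vanish. Every torus therefore has all the frequencies
$$\alpha_j=2\cos\frac{j\pi}{2r+1},\qquad1\le j\le r.$$

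Up to signs and order these are $\zeta^j+\zeta^{-j}$, where $\zeta$ is a primitive $(2r+1)$th root of unity. They are rationally independent algebraic integers in a field of degree $r$. Taking the field norm of $\mathbf k\cdot\alpha$ gives $|\mathbf k\cdot\alpha|\ge c|\mathbf k|^{-(r-1)}$. All tori are hard, and at least one is essential, so Theorem 14(ii) gives
$$\mathcal E(t)\asymp t^{-2/(r-1)}.$$

**Example 19 (No rate valid for all gains)** Take $r=2$ above, and give the second supplier in each copy the gain $k$. For every positive function $\psi$ decreasing to zero, there is a $k>0$ with $\limsup_{t\to\infty}\mathcal E(t)/\psi(t)=\infty$. This is proved in appendix B.

## 7 Conclusions

We have characterised exponential convergence to the limiting oscillations of a single-commodity market. For utilities with a flatness, we have found the exact order of the slowest trajectories in all other cases. In multipath networks the worst-case rate also depends on the arithmetic of the frequencies. Our constants are not explicit, and their dependence on the size of the network remains to be studied.

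## Appendix A

### A.1 Proof of Theorem 9

The proof has five steps.

- Step 1 bounds the total boundary activity and the component of a solution orthogonal to $E$.
- Step 2 bounds the time needed to halve the distance to $\Omega$.
- Step 3 discards unnecessary utilities and obtains the upper bounds.
- Step 4 constructs slow solutions.
- Step 5 specialises to economic networks.

Steps 1–4 hold for all multipath networks. Steps 1 and 2 also hold for each $\Sigma_P$.

Fix $R\ge1$ and consider solutions in the invariant region $|x-x^*|\le R$. Constants may depend on the system and on $R$. Write
$$u=x-x^*=v+w,\quad v\in E,\quad w\perp E,\qquad d=\operatorname{dist}(x,\Omega),$$
$$g(x)=G^T(U'(\bar s)-U'(Gx)),\qquad\Delta(x)=\langle g(x),u\rangle\ge0,\qquad\mu=|\nu_B|+|x_I|.$$
By Lemma 1, $d$ is non-increasing along solutions. Also,
$$\dot u=Ju-g(x)+\nu-\nu^*,\qquad|g(x)|\le C|Gu|\le C|w|,\qquad|w|\le d.\tag{A.1}$$
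Strict concavity and compactness show that, for $\varepsilon>0$,
$$\chi(\varepsilon):=\inf\{\Delta(x):x\ge0,\ |u|\le R,\ |Gu|\ge\varepsilon\}\in(0,\infty].$$

Let $h(v)$ be the maximum of $\langle\eta,v\rangle$ as $\eta$ ranges over the origin and all the tori. This function is Lipschitz, positively homogeneous and $\mathbb T$-invariant. Inessential tori may be omitted, since every non-zero extreme point of the convex hull lies on an essential torus.

By (6), $\Omega=x^*+\{v\in E:h(v)\le1\}$. Rescaling $v$ by $1/h(v)$ when $h(v)>1$ gives the upper bound in
$$c(h(v)-1)_+\le d\le|w|+R(h(v)-1)_+,\tag{A.2}$$
and the Lipschitz property gives the lower bound.

**Step 1.** The key point is that the total boundary activity is linear in the initial distance to $\Omega$.

**Lemma 20** *If $d(0)\le\delta\le R$, then*
$$\int_0^\infty\Delta\le\frac{\delta^2}2,\qquad\int_0^\infty\mu\le C\delta,\qquad|\dot v-J_0v|\le C\mu,\qquad\frac d{dt}|w|^2\le C\delta\mu.$$

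**PROOF.** Choose a limit solution $y$ with $|x(0)-y(0)|\le\delta$. Since $Gy=\bar s$, we have $\frac12\frac d{dt}|x-y|^2\le-\Delta$, which gives the first bound.

Next,
$$\tfrac12\tfrac d{dt}|u|^2=-\Delta-\langle\nu,x^*\rangle-\langle\nu^*,x\rangle\le-c\mu.$$
The quantity $|y-x^*|$ is constant and differs from $|u|$ by at most $\delta$. Hence $|u(0)|^2-|u(t)|^2\le4R\delta$, which gives the second bound.

For $e\in E$ we have $Ge=0$ and $Je=J_0e+(Je)_I$, with $J_0e\in E$. Therefore
$$\langle e,\dot v-J_0v\rangle=\langle e,\nu_B\rangle-\langle Je,x_I\rangle,$$
which gives the third bound. The same identities and complementarity yield
$$\tfrac12\tfrac d{dt}|w|^2=-\Delta+\langle w,\nu_B\rangle-\sum_{a\in I}x_a\sigma_a(v).$$
Since $|w|\le\delta$ and $\sigma_a(v)\ge-C\delta$, the last bound follows. $\square$

**Lemma 21** *Let $0<\delta\le R$, $d(0)\le\delta$ and $0<\varepsilon<1$. Every time interval of length*
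$$T\ge\varepsilon^{-1}\big(1+\delta^2/\chi(\varepsilon\delta)\big)$$
*contains a time at which $|w|\le C\varepsilon\delta$. Here $C$ is independent of $\varepsilon$.*

**PROOF.** As $d$ is non-increasing, we may take the interval to be $[0,T]$.

We first control the semi-active coordinates. Consider the linear system
$$J\hat u+\hat\nu=0,\quad G\hat u=0,\quad\hat u_I=0,\quad\hat\nu_B=0,\quad\hat u_D\ge0,\quad\hat\nu_D\ge0.\tag{A.3}$$
Any solution has $\langle\hat u,\hat\nu\rangle=0$, by skew-symmetry. For small $\gamma>0$, the point $x^*+\gamma\hat u$ is therefore a saddle point, with multiplier $\nu^*+\gamma\hat\nu$. Definition 4 then forces $\hat u_D=\hat\nu_D=0$.

Take $y$ as in Lemma 20, with multiplier $\nu_y$, and apply Theorem 2 to (A.3) at the point
$$\hat u=\int_0^T(x-y),\qquad\hat\nu=\int_0^T(\nu-\nu_y).$$
Its $D$-components are the integrals of the non-negative vectors $x_D$ and $\nu_D$. Moreover,
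$$J\hat u+\hat\nu=[x-y]_0^T+\int_0^Tg,\qquad G\hat u=\int_0^TGu,\qquad|\hat u_I|+|\hat\nu_B|\le C\delta.$$
Setting $e=|Gu|+\mu+|x_D|+|\nu_D|$, we obtain
$$\int_0^Te\le C\Big(\delta+\int_0^T|Gu|\Big).\tag{A.4}$$

Now fix a unit interval $[s,s+1]$, and put $e_s=\int_s^{s+1}e$ and $v_0=u_B(s)$. By (A.1), $|\dot u_B-J_0u_B|\le Ce$. Hence
$$|u_B(s+t)-e^{tJ_0}v_0|\le Ce_s\qquad(0\le t\le1).\tag{A.5}$$
Since $|u-u_B|\le e$, this gives $\int_0^1|Ge^{tJ_0}v_0|\,dt\le Ce_s$. The $D$-components of (A.1) give
$$\Big|\int_t^{t'}(Je^{\theta J_0}v_0)_D\,d\theta\Big|\le|x_D(s+t)|+|x_D(s+t')|+Ce_s.$$
It follows that
$$\int_0^1|Ge^{tJ_0}v_0|\,dt+\int_0^1\!\!\int_0^1\Big|\int_t^{t'}(Je^{\theta J_0}v_0)_D\,d\theta\Big|\,dt\,dt'\le Ce_s.$$
The left side is a seminorm of $v_0\in\mathbb R^B$. By analyticity its kernel is $E$, so $\operatorname{dist}(v_0,E)\le Ce_s$. Since $e^{tJ_0}$ is an isometry preserving $E$, (A.5) gives $\int_s^{s+1}|w|\le Ce_s$.

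Cover $[0,T]$ by unit subintervals with overlap at most two almost everywhere. By Lemma 20, the set where $|Gu|\ge\varepsilon\delta$ has measure at most $\delta^2/\chi(\varepsilon\delta)$, and $|Gu|\le C\delta$ everywhere. Thus (A.4) gives
$$\int_0^T|w|\le C\big(\delta+T\varepsilon\delta+\delta^3/\chi(\varepsilon\delta)\big)\le CT\varepsilon\delta.\qquad\square$$

**Step 2.** We find a long interval on which the motion is almost linear. On that interval, a substantial violation of (4) is impossible.

**Lemma 22** *Let $0<\delta\le R$ and $d(0)\le\delta$. Then $d(t)\le\delta/2$ whenever*
$$t\ge C\Big(1+\frac{\delta^2}{\chi(c\delta)}+\max_OF_O(\rho)+\max_{O\text{ soft},\ r_O\ge1}\rho^{-(r_O+1)}\Big).\tag{A.6}$$
*Here $\rho=c\sqrt\delta\le1$, the maxima are over essential tori, and an empty maximum is zero. If $x(0)$ is within $32\delta$ of a saddle point, the same holds with $\rho$ a constant independent of $\delta$.*

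**PROOF.** We choose $\rho$ below, and then a small constant $\varepsilon<1/2$. All other constants in the proof are independent of $\varepsilon$. Let $T$ be the sum of $\varepsilon^{-1}(1+\delta^2/\chi(\varepsilon\delta))$ and twice the two maxima in (A.6).

Among the first $\lceil\varepsilon^{-2}\rceil$ consecutive intervals of length $2T$, one satisfies
$$\int\mu\le C\varepsilon^2\delta.\tag{A.7}$$
By Lemma 21, its first half contains a time $t_1$ with $|w(t_1)|\le C\varepsilon\delta$. Put $v_1=v(t_1)$. The differential inequalities in Lemma 20 give
$$|u(t_1+s)-e^{sJ_0}v_1|\le C\varepsilon\delta\qquad(0\le s\le T).\tag{A.8}$$
It suffices to show that $d(t_1)\le\delta/2$.

Suppose not. For small $\varepsilon$, (A.2) gives an essential torus $O$ and a maximiser $\eta\in O$ of $\langle\cdot,v_1\rangle$ with $\langle\eta,v_1\rangle\ge1+\delta/(4R)$. By (T1), a choice $\rho=c\sqrt\delta$ ensures that
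$$\langle\eta',v_1\rangle\ge1+\delta/(8R)\qquad\text{for }\eta'\in O,\ |\eta'-\eta|\le3\rho.\tag{A.9}$$
If $x(0)$ is within $32\delta$ of a saddle point $x^*+\bar v$, then $|v_1-\bar v|\le32\delta$. Since $\langle\cdot,\bar v\rangle$ is constant on $O$, (A.9) then holds with $\rho=1/(768R)$.

Choose $a$ with $O_a=O$, taking $a\in B$ if $O$ is hard. Call $s\in[0,T]$ *critical* if $|\ell_a(s)-\eta|\le3\rho$. At such times (6) gives $\sigma_a(e^{sJ_0}v_1)\le-c\delta$.

*Hard case.* A critical time exists because $T\ge F_O(\rho)$. At that time (A.8) gives $x_a\le-c\delta+C\varepsilon\delta$. This is negative for small $\varepsilon$, a contradiction.

*Soft case.* For small $\varepsilon$, (A.1) and (A.8) give
$$\dot x_a(t_1+s)\ge-\sigma_a(e^{sJ_0}v_1)-C\varepsilon\delta\ge c\delta$$
at almost every critical time. If $r_O=0$, all times are critical. Then $\int x_a\ge c\delta$, which contradicts (A.7) for small $\varepsilon$.

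Let $r=r_O\ge1$. By (T2), there is an $\eta_1\in O$ such that $\ell_a(s)$, $s\in[0,T/2]$, spends time at least $cT\rho^r$ within $\rho$ of $\eta_1$. Choose $s_0\in[0,F_O(\rho)]$ with $|e^{-s_0J_0}\eta_1-\eta|\le\rho$. Shifting time by $s_0$ shows that
$$Z=\{s\in[0,T-1]:|\ell_a(s)-\eta|\le2\rho\}$$
has measure at least $cT\rho^r$.

Since $\ell_a$ has constant speed, there is a constant $c_1\in(0,1]$ such that $[s,s+c_1\rho]$ is critical for every $s\in Z$. Thus $x_a(t_1+s+c_1\rho)\ge c\delta\rho$ for $s\in Z$, and
$$\int_{t_1}^{t_1+T}x_a\ge c\delta T\rho^{r+1}\ge c\delta.$$
Again this contradicts (A.7) for small $\varepsilon$. $\square$

**PROOF of Proposition 6.** Iterating Lemma 22 shows that $d(t)\to0$, uniformly on bounded sets of initial states. Let $y_t$ be the limit solution nearest to $x$ at time $t$. Limit solutions keep constant mutual distance. For $s\ge t$, Lemma 1 therefore gives $|y_s-y_t|\le d(s)+d(t)$. Hence $y_s$ tends to a limit solution $y$ with $|y-y_t|\le d(t)$. This proves the inequalities, and uniqueness follows from constancy of distances.

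The set $\Omega$ is closed and convex. If $v$ is a recession direction, then $e^{tJ_0}v\ge0$ for all $t$. The time average of this function is a recession direction of the compact saddle set, so it is zero. A non-negative trigonometric polynomial with zero mean vanishes. Thus $v=0$, and $\Omega$ is compact. $\square$

We will use one consequence repeatedly: *a solution that is a trigonometric polynomial is a limit solution.* Indeed, it returns arbitrarily close to its initial state at arbitrarily late times, while $d(t)\to0$.

**Step 3.** We now compare $\Sigma$ with $\Sigma_P$.

**Lemma 23** *If $P\subseteq P'$, every limit solution of $\Sigma_{P'}$ is a limit solution of $\Sigma_P$. Each limit solution of $\Sigma_P$ has constant distance from $\Omega$. If $\Omega_P=\Omega$, then $\Sigma$ and $\Sigma_P$ may be given the same $x^*$, and then have the same $B,I,D,E$ and tori.*

**PROOF.** A limit solution of $\Sigma_{P'}$ has total demands $\bar s_i$ for $i\in P'$. It therefore solves $\Sigma_P$, and it is a trigonometric polynomial. In particular, the flow of $\Sigma_P$ on $\Omega_P$ consists of isometries that map $\Omega$ onto itself. This proves the first two claims.

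If $\Omega_P=\Omega$, the saddle points of both systems lie in $\Omega$, where $f=f_P$. The saddle points and their multipliers therefore agree. The last claim follows because $E=\operatorname{span}(\Omega-x^*)$. $\square$

Put
$$\kappa_P(\delta)=\sup\{|f(x)-f_P(x)|:x\ge0,\ \operatorname{dist}(x,\Omega)\le\delta\}.$$
If $d(0)\le\delta$ and $x^P$ solves $\Sigma_P$ with $x^P(0)=x(0)$, then Lemma 1 gives
$$|x(t)-x^P(t)|\le t\,\kappa_P(\delta).\tag{A.10}$$

We say that $P$ has *level* $b\ge0$ if, as $s\to\bar s_i$, the quantity $|U_i'(s)-U_i'(\bar s_i)|$ is at least $c|s-\bar s_i|^{1+b}$ for $i\in P$, and is $o(|s-\bar s_i|^{1+b})$ for $i\notin P$. Thus $P_0$ has level $0$, and $P(b)$ has level $b$ when flatnesses exist. By strict concavity, the lower bounds extend to any compact range of $s$. So for a set of level $b$,
$$\chi_P(\varepsilon)\ge c\varepsilon^{2+b},\qquad\kappa_P(\delta)=o(\delta^{1+b}).\tag{A.11}$$

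**Proposition 24** *Suppose that:*

- *$\Omega_P=\Omega$ for some set $P$ of level $b$;*
- *$F_O(\rho)\le C\rho^{-2b}$ for $\rho\le1$ and every essential torus;*
- *$r_O+1\le2b$ for every soft essential torus of positive dimension.*

*If $b=0$, then (5) holds. If $b>0$, then $d(t)\le Ct^{-1/b}$, uniformly on bounded sets of initial states.*

**PROOF.** Let $d(0)\le\delta$. Apply Lemma 22 twice to $\Sigma_P$, using Lemma 23 and (A.11). This gives $\operatorname{dist}(x^P(T),\Omega)\le\delta/4$ at $T=C\delta^{-b}$. By (A.10), $|x(T)-x^P(T)|=o(\delta)$. Hence
$$d(C\delta^{-b})\le\delta/2$$
for all sufficiently small $\delta$. For the remaining $\delta\le R$, the same holds with a larger $C$, by Lemma 22 applied to $\Sigma$.

If $b>0$, summing a geometric series shows that the distance $2^{-j}R$ is reached by time $C2^{jb}$. This gives the stated bound.

If $b=0$, we obtain $d(t)\le Ce^{-ct}d(0)$. Put $R_0=1+\max_{x\in\Omega}|x-x^*|$. Solutions from any bounded set enter the ball of radius $R_0$ about $x^*$ in uniformly bounded time. The value of $c$ obtained for $R_0$ therefore serves for every $R$. $\square$

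**Step 4.** From now on take $R=R_0$. Slow solutions will be obtained by repeating a finite-time estimate.

**Lemma 25** *Let $\mathcal G$ be a set of states outside $\Omega$, and let $T_*(\delta)\to\infty$ as $\delta\to0$. Suppose that every solution starting in $\mathcal G$ is again in $\mathcal G$ at some time $t\ge\max(1,T_*(d(0)))$ with $d(t)\ge c_2d(0)$, where $c_2>0$ is fixed.*

*Then no solution starting in $\mathcal G$ converges exponentially. If $T_*(\delta)\ge c\delta^{-b}$ with $b>0$, each such solution has $d(t)\ge ct^{-1/b}$ for large $t$.*

**PROOF.** Iteration gives times $t_j\to\infty$ with $d(t_j)\ge c_2^jd(0)$. Since $d(t_j)\to0$, we have $t_j/j\to\infty$, which excludes exponential decay.

For the second claim, let $t\in[t_{j+1},t_{j+2}]$. Then $d(t)\ge c_2^2d(t_j)$ and $t\ge c\,d(t_j)^{-b}$. $\square$

**Lemma 26** *If $P$ has level $b$ and $\Omega_P\ne\Omega$, then Lemma 25 applies to a non-empty set $\mathcal G$, with $T_*(\delta)=\delta/(32\kappa_P(\delta))$.*

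**PROOF.** For small $\delta_0$, let
$$\mathcal G=\{x\ge0:\ x_I=0,\ v=0,\ 0<|u|<\delta_0,\ \operatorname{dist}(x,\Omega_P)\le|u|/8\}.$$

We first show that $\mathcal G$ is non-empty. Take a limit solution $y$ of $\Sigma_P$ with $y(0)\notin\Omega$, and let $\nu_y$ be its multiplier. As $x^*$ is a saddle point of $\Sigma_P$ with multiplier $\nu^*$, we have $B\subseteq B_P$ and $I\subseteq I_P$. Hence $y_I=0$ and $(\nu_y)_B=0$.

Let $v_0$ be the orthogonal projection of $y(0)-x^*$ onto $E$, and set
$$y_\gamma=x^*+\gamma(y-x^*-e^{tJ_0}v_0),\qquad\nu_\gamma=\nu^*+\gamma\big(\nu_y-\nu^*+(Je^{tJ_0}v_0)_I\big).$$
For small $\gamma>0$ and all $t$, we have:

- $y_\gamma>0$ and $\nu_\gamma=0$ on $B$;
- $y_\gamma=0$ and $\nu_\gamma>0$ on $I$;
- $(y_\gamma,\nu_\gamma)=\gamma(y,\nu_y)$ on $D$.

Since $G_Py_\gamma=G_Px^*$, substitution gives $\dot y_\gamma=f_P(y_\gamma)+\nu_\gamma$. Thus $y_\gamma$ solves $\Sigma_P$. It is a trigonometric polynomial, so $y_\gamma(0)\in\Omega_P$.

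If $y_\gamma(0)=x^*$, uniqueness gives $y_\gamma\equiv x^*$ and $\nu_\gamma\equiv\nu^*$. Then $y=x^*+e^{tJ_0}v_0$ satisfies (4), contrary to its choice. Hence $y_\gamma(0)\in\mathcal G$ for small $\gamma$.

Now let $x(0)\in\mathcal G$. Near $x^*$ the coordinates $x_a$, $a\in B$, are positive and the $f_a(x)$, $a\in I$, are negative. So $\mu\equiv0$, and Lemma 20 gives $v\equiv0$. Consequently $d=|u|$ at all times.

Put $\delta=d(0)$ and $T=T_*(\delta)$. By (A.10), $|x(T)-x^P(T)|\le\delta/32$. The solution $x^P$ stays within $\delta/8$ of a limit solution of $\Sigma_P$, whose distance from $\Omega$ is constant and at least $7\delta/8$. Therefore $d(T)\ge\delta/2$.

The solution $x^P$ also stays within $\delta$ of the saddle point $x^*$. Apply the last assertion of Lemma 22 to $\Sigma_P$ at the scales $\delta/8$, $\delta/16$ and $\delta/32$. This gives $\operatorname{dist}(x^P(t),\Omega_P)\le\delta/64$ for $t\ge C\delta^{-b}$. By (A.11), $T$ exceeds both this time and $1$ if $\delta_0$ is small. Thus
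$$\operatorname{dist}(x(T),\Omega_P)\le3\delta/64\le d(T)/8,$$
and $x(T)\in\mathcal G$. $\square$

To treat slow convergence caused by the boundary, we isolate one torus.

**Lemma 27** *For each essential torus $O$ there are $v_O\in E$, $\eta_0\in O$ and $c_0>0$ such that $\langle\eta_0,v_O\rangle=1$ and*
$$\langle\eta,v_O\rangle\le1-c_0|\eta-\eta_0|^2\ \text{ on }O,\qquad\langle\eta,v_O\rangle\le1-c_0\ \text{ on the other tori}.$$

**PROOF.** By separation, some $v'\in E$ has a maximum of $\langle\cdot,v'\rangle$ on $O$ that is positive and exceeds its maxima on the other tori. Let $\eta_0$ attain it. For small $\gamma>0$, the vector $v'+\gamma\eta_0$ retains these strict inequalities. Since $O$ lies on a sphere about the origin,
$$\langle\eta,\eta_0\rangle=|\eta_0|^2-\tfrac12|\eta-\eta_0|^2\qquad(\eta\in O).$$
Rescaling $v'+\gamma\eta_0$ gives $v_O$. $\square$

We will consider vectors $v_0\in E$, $|v_0|\le R$, that satisfy, for some $\eta\in O$ and a fixed $c_0>0$,
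$$\langle\eta',v_0\rangle\le1+\delta-c_0|\eta'-\eta|^2\ \text{ on }O,\qquad\langle\eta',v_0\rangle\le1\ \text{ on the other tori}.\tag{A.12}$$

**Lemma 28** *Let $O$ be soft with $r_O\ge1$, and let (A.12) hold with $\delta>0$ sufficiently small. Then every solution satisfies*
$$|u(t)-e^{tJ_0}v_0|\le|u(0)-v_0|+C\delta^{3/2}(1+\Theta(t)),$$
*where*
$$\Theta(t)=\sum_{a:\,O_a=O}\operatorname{meas}\{s\in[0,t]:|\ell_a(s)-\eta|\le C\sqrt\delta\}.$$

**PROOF.** Since $O$ is soft, $y=x^*+e^{tJ_0}v_0$ is non-negative. We correct its inactive coordinates by Skorokhod's reflection formula [18]:
$$\xi_a(t)=\max_{0\le s\le t}\int_s^t-\sigma_a(e^{\theta J_0}v_0)\,d\theta\quad(a\in I),$$
with $\xi_a=0$ for $a\notin I$. For $a\in I$ we have $\dot\xi_a=-\sigma_a+\tilde\nu_a$, where $\xi_a$ and $\tilde\nu_a$ are non-negative and complementary. Hence $y+\xi$ solves (1) with the additional term $f(y)-f(y+\xi)$.

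If $O_a\ne O$, then $\xi_a=0$. If $O_a=O$, then $J_0\ell_a\ne0$, so $|\ell_a(s)-\ell_a(s')|\ge c|s-s'|$ whenever $|s-s'|$ is sufficiently small. Pairing the two halves of a short interval, and subdividing a long one, shows that the mean of $|\ell_a-\eta|^2$ over any interval of length $\lambda$ is at least $c\min(\lambda,1)^2$.

Suppose $\xi_a(t)>0$, with the maximum attained at $s$. By (6) and (A.12), the mean of $|\ell_a-\eta|^2$ over $[s,t]$ is less than $\delta/c_0$. Thus $t-s\le C\sqrt\delta$. It follows that $\xi_a(t)\le C\delta^{3/2}$ and $|\ell_a(t)-\eta|\le C\sqrt\delta$.

Therefore $\int_0^t|\xi|\le C\delta^{3/2}\Theta(t)$. Since $|f(y)-f(y+\xi)|\le C|\xi|$, Lemma 1 completes the proof. $\square$

**Step 5.** We now use the fact that each link has one supplier.

**Lemma 29** *In an economic network every torus is a point or a round circle, and every soft essential torus is a circle. The inactive links are binding if and only if a soft essential torus exists.*

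**PROOF.** Since $U_i'>0$, all prices are positive at a saddle point. Every supplier is therefore at capacity and has an active link. In particular, $I$ contains only links.

The matrix $J_0$ has one block for each supplier, formed by its price and its active links. Each block has rank two, and so has a single non-zero frequency. Every slack depends on only one block, which proves the first claim.

If $J_0v=0$, the equations for the active links show that all price coordinates of $v$ vanish. Thus $\ell_a\perp E\cap\ker J_0$ for $a\in I$. Such a torus is either a circle or $\{0\}$, and $\{0\}$ is not essential.

If all essential tori are hard, the inequalities for $B$ imply $h\le1$. If $O$ is soft and essential, then for small $\delta>0$ the vector $(1+\delta)v_O$ satisfies the inequalities for $B$ but violates (4). $\square$

**Lemma 30** *In an economic network, suppose that the inactive links are binding and that $\Omega_P=\Omega$ for some $P$ of level $b<1$. Then, for all initial states in a non-empty open set, $d(t)\ge c/t$ for large $t$.*

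**PROOF.** Let $O$ be a soft essential circle. We choose a small $\varepsilon>0$, and then a small $\delta_0>0$. Put
$$\mathcal G=\{x\ge0:\ \operatorname{dist}(u,\mathbb Tv_O)<\delta_0,\ \ |w|<\varepsilon(h(v)-1)\}.$$
This set is relatively open in the orthant and contains $x^*+(1+\gamma)v_O$ for small $\gamma>0$. It therefore has non-empty interior. Its first condition is preserved by the flow, because $x^*+\mathbb Tv_O$ is a union of limit solutions.

Let $x(0)\in\mathcal G$, and put $v_0=v(0)$ and $\delta=h(v_0)-1\le C\delta_0$. By (A.2), $d(0)\asymp\delta$.

On a round circle, a linear function falls below its maximum by a constant times the squared distance from the maximiser. That constant is bounded below for $v_0$ near $\mathbb Tv_O$, by Lemma 27 and continuity. Thus (A.12) holds with a uniform $c_0$. The motion on the circle is uniform, so $\Theta(t)\le C(1+t)\sqrt\delta$.

Put $T=\varepsilon/\delta$. Once $\delta\le\varepsilon^2$, Lemma 28 gives
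$$|u(t)-e^{tJ_0}v_0|\le C\varepsilon\delta\qquad(0\le t\le2T).$$
Fix $\varepsilon$ so small that this implies $h(v(t))-1\ge\delta/2$ on $[0,2T]$.

Now start a solution of $\Sigma_P$ at $x(T)$. By Lemmas 21 and 23 and (A.11), its component orthogonal to $E$ has size at most $\varepsilon\delta/4$ after some time $t'\le C_\varepsilon\delta^{-b}$. By (A.10), it then differs from $x(T+t')$ by $o(\delta)$.

Since $b<1$, a small $\delta_0$ ensures that $t'\le T$ and $|w(T+t')|<\varepsilon\delta/2$. Hence $x(T+t')\in\mathcal G$ and $d(T+t')\ge c\,d(0)$. Lemma 25 applies with $T_*(\delta)=c/\delta$. $\square$

**PROOF of Theorem 9.** By Proposition 6 it suffices to estimate $d$. By Lemma 29 all filling times are bounded.

(i) If both conditions hold, apply Proposition 24 with $P=P_0$ and $b=0$. If $\Omega_{P_0}\ne\Omega$, Lemma 26 gives a solution that does not converge exponentially. If $\Omega_{P_0}=\Omega$ but the inactive links are binding, Lemma 30 gives one.

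(ii) and (iii) Since $\beta\ge q$, Lemma 23 gives $\Omega_{P(\beta)}=\Omega$. Proposition 24 with $b=\beta$ gives the upper bounds.

Suppose $q>0$, and put $P=\{i:q_i<q\}$. Then $P=P(b)$ for some $b\in[0,q)$, so $\Omega_P\ne\Omega$. Also $\kappa_P(\delta)\le C\delta^{1+q}$. Lemma 26 gives a solution with
$$d(t)\ge ct^{-1/q}\quad\text{for large }t.\tag{A.13}$$
This is the required lower bound when $\beta=q>0$. In the remaining case the inactive links are binding and $q<1=\beta$. Lemma 30 with $P=P(q)$ gives the lower bound and (iii). $\square$

### A.2 Proof of Corollary 12

Here $I=D=\varnothing$, so there are no inactive links and $J_0=J$. The same $x^*$ serves for every $\Sigma_P$. Thus $\Omega_P=\Omega$ if and only if $E_P=E$, where $E_P$ is the largest $J$-invariant subspace of $\ker G_P$. We compare these spaces within each eigenspace of $J^2$.

Since $\hat A\hat A^T=\operatorname{diag}(\lambda_j)$, the part of $E_P$ in $\ker J$ is a scaled copy of $\ker A\cap\ker H_P$, where $H_P$ consists of the rows in $P$. In a relation $\sum_ja_jA_j=\sum_ib_iH_i$ between rows, $a_j=b_i$ whenever a link joins $i$ to $j$. By connectedness there is, up to a factor, exactly one relation, and it involves every row. Hence this part of $E_P$ equals that of $E$ exactly when $P$ omits at most one consumer.

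The eigenspace for $-\lambda<0$ consists of the vectors $(\hat A^Ta,a')$, with $a,a'$ supported on $\{j:\lambda_j=\lambda\}$. We have
$$J(\hat A^Ta,a')=(-\hat A^Ta',\lambda a),\qquad G(\hat A^Ta,a')=WK^{1/2}a.$$
Such a vector lies in $E_P$ exactly when the rows of $W$ in $P$ annihilate both $K^{1/2}a$ and $K^{1/2}a'$. These parts of $E_P$ and $E$ therefore agree exactly when the rows in $P$ span the row space of every $W^\lambda$.

So $\Omega_P=\Omega$ if and only if $P$ omits nobody or omits a single dispensable consumer. The corollary now follows from Theorem 9. $\square$

## Appendix B

**PROOF of Theorem 14.** For the upper bounds, apply Proposition 24 with $P=P(b)$. The choice $b=\beta$ covers the case $\beta=0$ and, by Theorem 3(i), part (ii).

If the gains are algebraic, so are the entries and eigenvalues of $J_0$. Each frequency basis $\alpha$ is then algebraic. Every essential torus has $r_O-1\le2\beta$, so Theorem 3 permits every $b>\beta$. This gives the upper bound in (iii).

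It remains to prove (i). If $\beta=q$, use (A.13), whose proof holds for multipath networks. Otherwise $\beta=\beta_O$ for an essential torus $O$ of dimension $r\ge1$.

Given $\eta\in O$, choose $\Gamma\in\mathbb T$ with $\Gamma\eta_0=\eta$, and put $v_0=(1+\delta)\Gamma v_O$. For small $\delta$, this vector satisfies (A.12) and $h(v_0)=1+\delta$. By (A.2), the function $x^*+e^{tJ_0}v_0$ stays at distance $\asymp\delta$ from $\Omega$.

Suppose that $\eta$ is at distance at least $\rho$ from all the segments $\ell_a([0,T])$ with $O_a=O$, where $\rho$ is small. Take $\delta=c_0\rho^2$. All slacks are then non-negative on $[0,T]$, so $x^*+e^{tJ_0}v_0$ is a solution there. Consequently
$$\mathcal E(T)\ge c\rho^2.\tag{B.1}$$

If $O$ is hard, then $r\ge2$ because $\beta>0$. The $\rho$-neighbourhood of the segments is covered by $C(1+T/\rho)$ balls of radius $2\rho$. By (T2), its measure is at most $C(\rho^r+T\rho^{r-1})$. This is less than one for $T=c\rho^{-(r-1)}$ with $c$ and $\rho$ small. A suitable $\eta$ therefore exists, and (B.1) gives $\mathcal E(T)\ge cT^{-2/(r-1)}$.

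If $O$ is soft, use (T2) to choose $\eta$ with $\Theta(T)\le CT\delta^{r/2}$. For the solution starting at $x^*+v_0$, Lemma 28 gives
$$d(T)\ge c\delta-C\delta^{3/2}-CT\delta^{(r+3)/2}.$$
Taking $T$ to be a small constant times $\delta^{-(r+1)/2}$ gives $\mathcal E(T)\ge cT^{-2/(r+1)}$. $\square$

**PROOF of the claim in Example 19.** Each block of $\hat A$ is $\begin{bmatrix}1&1\\0&\sqrt k\end{bmatrix}$. Both of its Gram matrices have non-zero off-diagonal entries. Hence every torus has both frequencies $\alpha_1>\alpha_2$, where
$$\alpha_1^2+\alpha_2^2=2+k,\qquad\alpha_1\alpha_2=\sqrt k.$$
The ratio $\alpha_1/\alpha_2$ is a non-constant analytic function of $k$, so it is rational on a countable dense set of gains.

For each non-zero $\mathbf k\in\mathbb Z^2$, choose $T_{\mathbf k}\ge|\mathbf k|$ with $\psi(T_{\mathbf k})\le|\mathbf k|^{-3}$. For each $M$, consider the gains for which
$$|\mathbf k\cdot\alpha|<\frac1{|\mathbf k|T_{\mathbf k}}\tag{B.2}$$
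holds for some $|\mathbf k|>M$. This set is open and contains all gains with rational ratio. By Baire's theorem, some gain has irrational ratio and satisfies (B.2) for infinitely many $\mathbf k$. Fix this gain and an essential torus $O$, which has dimension two.

Along an orbit in $O$, the angle $\mathbf k\cdot\theta$ moves at speed $|\mathbf k\cdot\alpha|$. For large $\mathbf k$ satisfying (B.2), the at most $N$ segments $\ell_a([0,T_{\mathbf k}])$ in $O$ therefore sweep arcs of total length at most $\pi$. Some angle is at distance at least $\pi/(2N)$ from all these arcs. Any point of $O$ with that angle is at distance at least $c/|\mathbf k|$ from the segments. By (B.1),
$$\mathcal E(T_{\mathbf k})\ge c|\mathbf k|^{-2}\ge c|\mathbf k|\,\psi(T_{\mathbf k}),$$
which proves the claim. $\square$
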